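# A Short Convergence Proof for the Batch Split-Complex Backpropagation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of the convergence theorem of Zhang, Zhang, and Wu for batch split-complex backpropagation in three-layered networks. As in their work, the activation functions and their first two derivatives are bounded, and the output weights stay bounded during training. A single estimate shows that, for constant learning rates below an explicit threshold, the error is nonincreasing and its gradient tends to zero. The threshold exceeds the original one after necessary corrections to the original constants. When there are finitely many stationary points, the weights converge if and only if the hidden weights have a bounded subsequence. The original statement omits this condition, and an example shows that it is false without it.

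## 1. Introduction

Many signals in communications, radar, and imaging carry both an amplitude and a phase. Complex-valued neural networks (CVNNs) process them directly, using complex inputs, outputs, and weights [1, 2]. Backpropagation for a CVNN is called fully complex when the activation is holomorphic, and split-complex when a real activation acts separately on real and imaginary parts [3]. We study the batch split-complex backpropagation (BSCBP) algorithm, which uses the whole training set in each update.

The basic convergence theorem for this algorithm is due to Zhang, Zhang, and Wu [4, Theorem 3.1]. For bounded smooth activations, bounded output weights, and a restricted learning rate, it asserts that the error is monotone and the gradient tends to zero. It also asserts that the weights converge if there are finitely many stationary points. The proof uses four gradient formulas, a lemma with seven groups of relations, and a quoted result on convergent sequences.

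Later papers treat online training [5], recurrent networks [6], momentum and penalty terms [7], and fully complex networks [8]. Two recent general analyses do not directly give the theorem of [4]. Alpay and Battaglia [9] take a quadratic upper bound for the loss as an assumption. Mu and Klabjan [10] prove a descent inequality for real networks, but its constant grows with the norm of all the weights, whereas [4] bounds only the output weights.

The aim of this paper is to replace the argument of [4] by one estimate for the second derivative of the error along a line. Complex products are estimated by their moduli without being expanded, and the gradient is never computed. Because the estimate does not involve the size of the hidden weights, it holds on every segment joining two successive iterates.

The theorem of [4] cannot be proved exactly as printed. Its learning-rate condition needs correction, and its last assertion needs a boundedness hypothesis that the proof in [4] uses without stating. We show by examples that these changes are unavoidable. We then obtain the corrected theorem for a larger range of learning rates, with a boundedness condition that is both necessary and sufficient.

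Our tools are classical. Passing from a curvature bound to decrease of the error is the standard descent argument [11, Section 1.2]. Hessian estimates for real networks with one hidden layer appear, for example, in [12, 13], and in [13] they are taken on segments between iterates. The argument for convergence of the weights is a version of Ostrowski's; see [14, Section 14.1] and, for isolated accumulation points, [15, Lemma 4.10]. Divergence of the weights in real networks is studied in [16]. None of these results is assumed in our proofs.

Section 2 fixes the network and the algorithm. Section 3 states the theorem and compares it with [4]. Section 4 contains the examples, Section 5 the proof, and Section 6 the conclusion.

## 2. Network Structure and Learning Method

The network has $L$ inputs, $M$ hidden neurons, and one output. Superscripts $R$ and $I$ denote real and imaginary parts, $T$ denotes transposition without conjugation, and $\|\cdot\|$ is the Euclidean norm. We collect the hidden weights $w_m\in\mathbb C^L$ and the output weights $v\in\mathbb C^M$ as

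$$
W=(w,v)\in\mathbb C^{M(L+1)},\qquad w=(w_1,\dots,w_M).
$$

Let $f,g:\mathbb R\to\mathbb R$ be the activation functions, and let $\{(z^q,d^q)\}_{q=1}^Q\subset\mathbb C^L\times\mathbb C$ be the training set. On the input $z^q$ the network computes

$$
U_m^q=w_m^Tz^q,\qquad H_m^q=f(U_m^{q,R})+if(U_m^{q,I}),\qquad S^q=v^TH^q,
\tag{2.1}
$$

where $H^q=(H_1^q,\dots,H_M^q)^T$, and returns $O^q=g(S^{q,R})+ig(S^{q,I})$. The error is

$$
E(W)=\frac12\sum_{q=1}^Q|O^q-d^q|^2=\sum_{q=1}^Q\big[\mu_{qR}(S^{q,R})+\mu_{qI}(S^{q,I})\big],
\tag{2.2}
$$

with $\mu_{qR}=\frac12(g-d^{q,R})^2$ and $\mu_{qI}=\frac12(g-d^{q,I})^2$.

We regard $\mathbb C^{M(L+1)}$ as a real Euclidean space, so that $\nabla E=\partial E/\partial W^R+i\,\partial E/\partial W^I$ is the ordinary gradient. The BSCBP algorithm with learning rate $\eta>0$ is then

$$
W^{n+1}=W^n-\eta\nabla E(W^n),\qquad n=0,1,2,\dots.
\tag{2.3}
$$

## 3. Main Results

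The assumptions are those of [4].

**(A1)** The functions $f,g$ are twice differentiable, and $|f|,|f'|,|f''|,|g|,|g'|,|g''|\le c_1$ on $\mathbb R$ for some $c_1>0$.

**(A2)** For some $c_2>0$, the iterates satisfy $\|v^{n,R}\|\le c_2$ and $\|v^{n,I}\|\le c_2$ for all $n$.

**(A3)** The set $\Phi_0=\{W:\nabla E(W)=0\}$ is finite.

Let $c_0>0$ be any bound for $\|H^{q,R}\|$, $\|H^{q,I}\|$, $|d^{q,R}|$, and $|d^{q,I}|$ that is valid for all $q$ and all weights. By (A1), one may take $c_0=\max\{\sqrt M c_1,|d^1|,\dots,|d^Q|\}$. Put $r=\max_q\|z^q\|$ and

$$
c_3=c_1(c_1+c_0)+c_1^2,\qquad
K=Qc_3\big(c_0^2+c_1^2c_2^2r^2+c_1r+c_1c_2r^2\big).
\tag{3.1}
$$

**Theorem 3.1.** *Let $\{W^n\}$ be generated by (2.3) from any $W^0$. If (A1) and (A2) hold and $0<\eta<1/K$, then*

*(i) $E(W^{n+1})\le E(W^n)$ for all $n$;*

*(ii) $\nabla E(W^n)\to0$, so the partial gradients with respect to $w_m^R,w_m^I,v^R,v^I$ all tend to zero.*

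*If (A3) holds as well, then*

*(iii) $W^n$ converges to a point of $\Phi_0$ if and only if*

$$
\liminf_{n\to\infty}\|w^n\|<\infty.
\tag{3.2}
$$

Statements (i) and (ii) place no restriction on the hidden weights. Statement (iii) says that convergence can fail only when their norm tends to infinity. The following remarks compare the theorem with [4] and are not needed for its proof.

**Remark 3.2 (boundedness).** In [4], convergence of the weights is claimed without (3.2). The proof there applies [4, Lemma 5.1], which requires the whole sequence to lie in a compact set. Example 4.1 shows that neither this requirement nor the conclusion follows from (A1)–(A3). Condition (3.2) asks only for a bounded subsequence, and every hypothesis that repairs the claim must imply it.

**Remark 3.3 (the learning rate).** The constant in [4] is

$$
c_8=Qc_3\big[2c_1c_2r^2+(1+c_0^2+c_2^2)\kappa\big],\qquad \kappa=\max\{1,2c_4\},
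\tag{3.3}
$$

where $c_4=2c_1\max_q\{\|z^{q,R}\|^2,\|z^{q,I}\|^2\}$. There $c_0$ is an unspecified bound for the outputs of the layers. Since $W^0$ is arbitrary, we read it as a bound valid for all weights. Example 4.2 shows that three corrections are needed:

- The printed condition $\eta\le c_8$ should be $\eta<1/c_8$, as in [4, (5.23)].
- The constant $c_0$ should also bound the targets, since [4, (5.10)] has $O^q$ in place of $d^q$.
- The factor $c_1$ in $c_4$ should be $c_1^2$, since it bounds $(f')^2$ in [4, (5.11)].

After these corrections, $\kappa\ge\max\{1,2c_1^2r^2\}>c_1r$. Comparing (3.1) and (3.3) term by term gives $K<c_8$. Thus Theorem 3.1 covers every rate $0<\eta\le1/c_8$, and some larger ones.

## 4. Numerical Examples

Both examples are verified exactly, and neither is used in Section 5. They have $L=M=1$ and real inputs. Writing $\delta_q=\mu_{qR}'(S^{q,R})+i\mu_{qI}'(S^{q,I})$, the chain rule gives in this case

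$$
\nabla_vE=\sum_q\delta_q\overline{H^q},\qquad
\nabla_wE=\sum_qz^q\big[f'(z^qw^R)(\delta_q\bar v)^R+if'(z^qw^I)(\delta_q\bar v)^I\big].
\tag{4.1}
$$

**Example 4.1 (condition (3.2) cannot be dropped).** Let $f=g=\sigma$, where $\sigma(t)=1/(1+e^{-t})$. Then $0<\sigma'=\sigma(1-\sigma)\le\frac14$, and (A1) holds with $c_1=1$. Take the samples

$$
(z^1,d^1)=\big(0,\tfrac34(1+i)\big),\qquad (z^2,d^2)=(1,0).
$$

We first check (A3). Since $\sigma\sigma'>0$, the number $\delta_2$ never vanishes. Hence $\nabla_wE=0$ exactly when $v=0$. At $v=0$ we have $\delta_1=-(1+i)/16$ and $\delta_2=(1+i)/8$, so $\nabla_vE=0$ means $H^2=H^1/2=(1+i)/4$. The only stationary point is therefore $(w,v)=(-(1+i)\ln3,\,0)$.

We next check (A2). At a point $w=s(1+i)$, $v=t$ with $s,t$ real, formula (4.1) shows that the update is

$$
s\mapsto s-\eta t\sigma'(s)B,\qquad t\mapsto t-\eta G,\qquad G=A+2\sigma(s)B,
$$

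where

$$
A=\big(\sigma(t/2)-\tfrac34\big)\sigma'(t/2),\qquad B=\sigma(t\sigma(s))\,\sigma'(t\sigma(s))\in(0,\tfrac14).
$$

We claim that the region $s\le-3$, $\frac12\le t\le4$ is invariant for every $0<\eta\le1$. In this region $s$ decreases. Also $|A|\le\frac1{16}$, and $\sigma(-3)<\frac1{21}$ gives $0<2\sigma(s)B<\frac1{42}$. Thus $t$ changes by less than $\frac12$, and it suffices to check its direction near the endpoints.

- If $t\le1$, then $\frac12\le\sigma(t/2)\le\frac58$. Hence $A\le-\frac18\cdot\frac{15}{64}<-\frac1{42}$, so $G<0$ and $t$ increases.
- If $t\ge3$, then $\sigma(t/2)>\frac34$, so $G>0$ and $t$ decreases.

This proves the claim. Starting from $w^0=-3(1+i)$ and $v^0=1$, we get $v^n\in[\frac12,4]$ for all $n$. So (A1)–(A3) hold with $c_1=1$ and $c_2=4$, however small $\eta$ is, yet the iterates stay at distance at least $\frac12$ from $\Phi_0$.

**Example 4.2 (the corrections to the learning rate are needed).** Let $f=g=\lambda\sin$ with $\lambda\ge3$, and take one sample with input $1$ and real target $d\ge1$. Set

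$$
w^0=0,\qquad v^0=\lambda,\qquad \eta=\frac1{d\lambda^3}\arcsin\frac{3\pi}{2\lambda^2}.
$$

By (4.1), $W^1=(\eta d\lambda^3,\lambda)$. At this point $S=3\pi/2$ and $\delta_1=0$, so the sequence is constant from then on. Thus (A1) and (A2) hold with $c_1=c_2=\lambda$, but the error rises from $d^2/2$ to $(d+\lambda)^2/2$.

Since $\eta<1<c_8$, the condition $\eta\le c_8$ is insufficient. For fixed $\lambda$ and $d\to\infty$ we have $\eta\to0$, so a valid threshold must depend on the targets. Finally, take $d=c_0=\lambda\to\infty$. Then $\eta=O(\lambda^{-6})$, while the uncorrected $c_4$ gives $c_8=O(\lambda^5)$. With that $c_4$, even the condition $\eta<1/c_8$ is insufficient.

## 5. Proofs

We establish one lemma and then deduce the theorem.

**Lemma 5.1.** *Assume (A1). If $W=(w,v)$ satisfies $\|v\|\le\sqrt2c_2$, then for every $P\in\mathbb C^{M(L+1)}$,*

$$
\frac{d^2}{dt^2}E(W+tP)\Big|_{t=0}\le2K\|P\|^2.
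$$

*Proof.* Split $P=(a,b)$ in the same way as $W=(w,v)$. By homogeneity we may assume $\|a\|^2+\|b\|^2=1$. Fix a sample, drop the index $q$, and let dots denote derivatives at $t=0$.

The input $U_m$ moves with the constant velocity $u_m=a_m^Tz$, and $\sum_m|u_m|^2\le r^2\|a\|^2$. We have

$$
\dot H_m=f'(U_m^R)u_m^R+if'(U_m^I)u_m^I,\qquad
\ddot H_m=f''(U_m^R)(u_m^R)^2+if''(U_m^I)(u_m^I)^2.
$$

Hence $|\dot H_m|\le c_1|u_m|$ and $|\ddot H_m|\le c_1|u_m|^2$, so $\|\dot H\|\le c_1r\|a\|$ and $\|\ddot H\|\le c_1r^2$. Also $\|H\|\le\sqrt2c_0$. Differentiating $S=v^TH$ and using the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
|\dot S|^2&=|b^TH+v^T\dot H|^2\le2\big(c_0\|b\|+c_1c_2r\|a\|\big)^2\le2\big(c_0^2+c_1^2c_2^2r^2\big),\\
|\ddot S|&=|2b^T\dot H+v^T\ddot H|\le2c_1r\|a\|\|b\|+\sqrt2c_1c_2r^2\le\sqrt2\big(c_1r+c_1c_2r^2\big).
\end{aligned}
$$

The functions $\mu_R'=(g-d^R)g'$ and $\mu_R''=(g-d^R)g''+(g')^2$ are bounded in absolute value by $c_3$, and so are $\mu_I'$ and $\mu_I''$. This sample's term in (2.2) therefore has second derivative

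$$
\mu_R''(S^R)(\dot S^R)^2+\mu_I''(S^I)(\dot S^I)^2+\mu_R'(S^R)\ddot S^R+\mu_I'(S^I)\ddot S^I
\le c_3\big(|\dot S|^2+\sqrt2|\ddot S|\big)\le\frac{2K}{Q}.
$$

Summing over the $Q$ samples proves the lemma. ∎

*Proof of Theorem 3.1.* (i) By (A2), both $v^n$ and $v^{n+1}$ lie in the ball $\|v\|\le\sqrt2c_2$. This ball is convex, so Lemma 5.1 applies at every point of the segment from $W^n$ to $W^{n+1}$. Taylor's formula with Lagrange remainder, in the direction $P=-\eta\nabla E(W^n)$, gives

$$
E(W^{n+1})\le E(W^n)-\eta(1-K\eta)\|\nabla E(W^n)\|^2.
\tag{5.1}
$$

Since $K\eta<1$, this proves (i).

(ii) Summing (5.1) and using $E\ge0$, we find

$$
\eta(1-K\eta)\sum_{n=0}^\infty\|\nabla E(W^n)\|^2\le E(W^0).
$$

Hence $\nabla E(W^n)\to0$.

(iii) Convergence clearly implies (3.2). Conversely, (3.2) and (A2) give a subsequence converging to some $W^\star$. Since $\nabla E$ is continuous, (ii) yields $W^\star\in\Phi_0$.

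By (A3), for every sufficiently small $\varepsilon>0$ the compact shell

$$
\{W:\varepsilon\le\|W-W^\star\|\le2\varepsilon\}
$$

contains no stationary point, so $\|\nabla E\|$ has a positive minimum on it. By (ii) and (2.3), there is an $N$ such that, for all $n\ge N$, the point $W^n$ is not in the shell and $\|W^{n+1}-W^n\|<\varepsilon$.

Choose $n\ge N$ with $\|W^n-W^\star\|<\varepsilon$. Then $W^{n+1}$ is within $2\varepsilon$ of $W^\star$ and is not in the shell, so $\|W^{n+1}-W^\star\|<\varepsilon$. By induction the same holds for all later iterates. As $\varepsilon$ is arbitrarily small, $W^n\to W^\star$. ∎

## 6. Conclusion

The convergence analysis of the BSCBP algorithm for a three-layered CVNN reduces to one bound on a directional second derivative. Under (A1) and (A2), it gives a nonincreasing error and a vanishing gradient for $0<\eta<1/K$, a range that contains the corrected range of [4]. If (A3) also holds, then either the weights converge to a stationary point or the norm of the hidden weights tends to infinity. The second alternative already occurs for the logistic activation with one hidden neuron and two samples.
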